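# Analysis of the Memory and Network Size Required by General Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm AA1 builds a logic network from general rules, that is, from conjunctions that may leave inputs unspecified. This paper asks how many bits and how many nodes any learner needs, in the worst case, to fulfill a consistent set of $m$ positive and $m$ negative rules on $n$ variables. For $3\log m\le n\le 2m$, the answer is $\Theta(mn)$ bits and $\Theta(mn/\log m)$ nodes. For $2m\le n=O(m)$, it is $(1+o(1))m^2$ bits, one per discordant pair of rules, and $(1+o(1))m^2/(2\log m)$ nodes. Further variables thus cost nothing to first order. For $n\ge m^{1+\varepsilon}$, with $\varepsilon>0$ fixed, it is $(1+o(1))m^2\log(n/m)$ bits and $\Theta(m^2)$ nodes, so that AA1's quadratic size bound has the best possible order there. The range of one bit per pair ends at a threshold, which is characterized in terms of Ruzsa–Szemerédi graphs.

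**List of Symbols**

| | |
|---|---|
| $'$ | negation |
| ? | unspecified value |
| $\log$ | logarithm in base 2 |
| $[m]$ | the set $\{1,\dots,m\}$ |
| $H(m,n)$, $S(m,n)$ | bits and nodes needed to fulfill $m$ rules of each polarity on $n$ variables |
| $R(m,r)$ | most edges in a bipartite graph on $m+m$ vertices made of $r$ induced matchings |
| $L(m)$ | threshold for $\log(n/m)$ |

## 1. Introduction

Most learning systems are trained on examples, in which every input has a value. AA1 also accepts general rules, which give values to some inputs and prescribe the output whatever the others may be. Giraud-Carrier and Martinez [3] prove that AA1 converges on such rules. They count this ability among the algorithm's strengths, and its memory requirement among its unsolved problems. This paper examines how far the cost comes from the rules themselves, regardless of the algorithm that learns them.

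For examples, the situation is well understood. A function that agrees with $m$ positive and $m$ negative examples on $n$ variables can be specified with $2m+O(\log mn)$ bits, so the number of variables hardly matters (see [8, 12] for results of this kind). Rules are studied by Boros, Ibaraki and Makino [2] as data with missing bits. A function that obeys them is there called a robust extension, and the question is the complexity of finding one in a given class. Discriminating two partial inputs is the communication game for hazard-free formulas of [5]. For the related problem of interpolating monotone data by monotone threshold networks, Mikulincer and Reichman [10] give size bounds that differ by a factor of the dimension. We know of no earlier determination of the worst-case cost of $m$ rules on $n$ variables.

Memory is measured here by the number of bits needed to specify a function that obeys the rules. AA1 discriminates each positive rule from each negative one, which suggests recording one variable for each such pair. This takes about $m^2\log(n/m)$ bits when $n/m$ is large. We show that when $2m\le n=O(m)$, nearly all of this information can be discarded: one bit per pair is asymptotically necessary and sufficient. When $n\ge m^{1+\varepsilon}$ for a fixed $\varepsilon>0$, only a vanishing fraction can be discarded. The first behavior persists as long as $\log(n/m)=o(L(m))$, where $L(m)$ is an extremal quantity of graph theory. The cost per pair becomes unbounded once $\log(n/m)/L(m)\to\infty$.

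Network size is measured by the number of two-input nodes. We determine it asymptotically for $2m\le n=O(m)$, and up to a constant factor for $3\log m\le n\le 2m$ and for $n\ge m^{1+\varepsilon}$. Table 1 collects the results.

The proofs rest on the theorem of Ruzsa and Szemerédi [13] and on the graphs of Alon, Moitra and Sudakov [1]. The closest earlier work in method is that of Kosowski, Uznański and Viennot [7] on hub labelings. They too bound a covering problem from above by extracting induced matchings, and from below by a construction adapted from [1]. Induced matchings are also an established source of communication lower bounds [4].

Section 2 defines the problem and states the results that are quoted. Section 3 proves the bounds. Section 4 discusses their consequences for AA1 and what remains open. Section 5 is a summary.

## 2. Instance Sets and Networks

We use the vocabulary of [3], in which a rule is called an *instance*. A *literal* is a variable or its negation. An instance is a conjunction of literals on distinct variables, treated as a set, together with a polarity. Instances of opposite polarity are *discordant*. An *$(m,n)$-set* consists of positive instances $P_1,\dots,P_m$ and negative instances $N_1,\dots,N_m$ on $n$ variables. Repetitions are allowed.

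A literal $\ell$ *discriminates* the pair $(i,j)$ if $\ell\in P_i$ and $\ell'\in N_j$. For example, $B$ discriminates $AB\to Z$ from $B'C\to Z'$. If no literal discriminates $(i,j)$, then some assignment satisfies both $P_i$ and $N_j$. The set is *consistent* if every pair is discriminated by some literal.

A Boolean function *fulfills* the set if it is 1 on every assignment that satisfies some $P_i$, and 0 on every assignment that satisfies some $N_j$. Let $H(m,n)$ be the logarithm of the size of the smallest family of functions that contains a fulfilling function for each consistent $(m,n)$-set. Then $\lceil H(m,n)\rceil$ bits are necessary and sufficient in the worst case, for the best choice of representation. Note that $H$ is nondecreasing in $n$, since extra variables can be fixed to 0.

A *network* is an acyclic circuit of two-input AND and OR nodes with possibly inverted inputs. An instance is presented to it by making its literals 1 and giving all other variables the value ?. AND and OR are the minimum and maximum in the order $0<{?}<1$. As in AA1, a network *fulfills* the set if it outputs 1 on each $P_i$ and 0 on each $N_j$. Its Boolean function then fulfills the set as well. Let $S(m,n)$ be the least number of nodes that suffices for every consistent $(m,n)$-set. An empty AND is 1 and an empty OR is 0. Such constants can be eliminated without adding nodes.

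We use the standard estimate that, for $0<t\le q$,

$$\text{a set of } q \text{ elements has at most } (eq/t)^t \text{ subsets of size at most } t. \tag{1}$$

There is a simple way to fulfill a consistent set. Choose one discriminating literal for each pair, and let $T_i\subseteq P_i$ consist of the literals chosen for $(i,1),\dots,(i,m)$. The *trimmed network* $\bigvee_i\bigwedge T_i$ fulfills the set. Since $|T_i|\le m$, it gives

$$S(m,n)<m^2,\qquad\text{and}\qquad H(m,n)\le m^2\log(2en/m)\ \text{ for } n\ge m. \tag{2}$$

A matching $M$ in a graph $G$ is *induced* if every edge of $G$ that joins two endpoints of $M$ belongs to $M$. A subset of an induced matching is induced, and it remains so in any subgraph that contains it. Let $R(m,r)$ be the largest number of edges in a bipartite graph with $m$ vertices on each side whose edges can be partitioned into at most $r$ induced matchings. Then $R$ is nondecreasing in $r$, and $R(m,m^2)=m^2$. Also, $R(m,kr)\le kR(m,r)$ for positive integers $k$ and $r$.

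Three published results are used.

- **Fact A** (Ruzsa and Szemerédi [13]). A graph on $v$ vertices that is a union of at most $v$ induced matchings has $o(v^2)$ edges. In particular, $R(m,m)=o(m^2)$.
- **Fact B** (Alon, Moitra and Sudakov [1, Theorem 2.6]). Fix an integer $C\ge2$, and let $v=C^b$ with $b\ge2C$ even. There is a graph on $v$ vertices that misses $o(v^2)$ edges and is a union of $v^{1+2\ln(10.5)/\ln C+o(1)}$ disjoint induced matchings.
- **Fact C** (Nechiporuk [11]; see also [6]). For every $m\times m$ Boolean matrix there is a directed acyclic graph with $m$ inputs, $m$ outputs and at most $(1+o(1))m^2/(2\log m)$ edges, in which input $j$ reaches output $i$ exactly when entry $(i,j)$ is 1.

In Fact B, take $C$ large and take the least admissible $v\ge 2m$, so that $v=O(m)$. Keeping only the edges between two disjoint sets of $m$ vertices shows that

$$R(m,m^{1+\delta})=(1-o(1))m^2\quad\text{for every fixed }\delta>0. \tag{3}$$

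Fact C lets us compute the ANDs of any $m$ subsets of $m$ signals with at most $(1+o(1))m^2/(2\log m)$ nodes. Each non-input vertex simply computes the AND of its predecessors.

Finally, let $L=L(m)$ be the least positive integer such that

$$R(m,2^Lm)\ge m^2/L.$$

For each fixed $a$, Fact A gives $R(m,2^am)\le2^aR(m,m)=o(m^2)$. Hence $L\to\infty$. By (3), for each fixed $\delta>0$ we have $L\le\lceil\delta\log m\rceil$ for large $m$. Hence $L=o(\log m)$.

## 3. One Bit per Pair Suffices up to a Threshold

Throughout this section, $m$ tends to infinity, $n$ may depend on $m$, and $\lambda=\log(n/m)$.

Lemma 1 constructs many instance sets, no two of which are fulfilled by the same function. Lemma 2 shows that every pair can be discriminated by a literal retained from just one of its two instances, and bounds the number of retained literals in terms of $R$. Lemma 3 shows that these literals and one bit per pair determine a fulfilling network. Theorem 1 combines the three lemmas. Theorem 2 derives the threshold, and Theorem 3 treats small and large $n$.

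**Lemma 1:**

Let $0\le s\le m$, $r\ge0$ and $k\ge1$ be integers. Then

$$H(m,2m+kr)\ge m^2-s^2+R(s,r)\log(2k).$$

Proof:

Let $G\subseteq[s]\times[s]$ be a bipartite graph with $R(s,r)$ edges, partitioned into induced matchings $M_1,\dots,M_r$ (some may be empty). The variables are $X_i$ and $Y_j$ for $i,j\in[m]$, and $Z_{h,a}$ for $h\in[r]$ and $a\in[k]$. A *labeling* $c$ assigns a literal to each pair $(i,j)\in[m]\times[m]$ as follows:

- if $(i,j)$ lies outside $[s]\times[s]$, then $c(i,j)$ is $X_i$ or $Y_j$,
- if $(i,j)$ lies in $[s]\times[s]$ but not in $G$, then $c(i,j)$ is $X_i$,
- if $(i,j)\in M_h$, then $c(i,j)$ is one of the $2k$ literals $Z_{h,a}$ and $Z'_{h,a}$, $a\in[k]$.

There are $2^{m^2-s^2}(2k)^{R(s,r)}$ labelings. Put

$$P_i(c)=\{c(i,j):j\in[m]\},\qquad N_j(c)=\{c(i,j)':i\in[m]\}.$$

Since each $M_h$ is a matching, none of these sets contains a complementary pair. They form a consistent instance set, because $c(i,j)$ discriminates $(i,j)$.

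Let $c$ and $d$ be labelings that differ at $(i,j)$. If $(i,j)$ lies outside $[s]\times[s]$, name them so that $c(i,j)=X_i$ and $d(i,j)=Y_j$. Otherwise $(i,j)\in G$, and both labels are $Z$-literals. In either case, $c(i,j)\ne Y_j$ and $d(i,j)\ne X_i$.

Suppose that $\ell\in P_i(c)$ and $\ell'\in N_j(d)$. Then $\ell=c(i,j^*)=d(i^*,j)$ for some $i^*$ and $j^*$. There are three cases.

Case 1: $\ell$ is an $X$-literal. Then $\ell=X_i=X_{i^*}$. So $i^*=i$ and $d(i,j)=X_i$, a contradiction.

Case 2: $\ell$ is a $Y$-literal. Then $\ell=Y_{j^*}=Y_j$. So $j^*=j$ and $c(i,j)=Y_j$, a contradiction.

Case 3: $\ell$ is $Z_{h,a}$ or $Z'_{h,a}$. Then $(i,j^*)$ and $(i^*,j)$ belong to $M_h$. In particular $i,j\le s$, and so $(i,j)\in G$. Since $M_h$ is induced, $(i,j)\in M_h$. Since it is a matching, $i^*=i$ and $j^*=j$. Thus $c(i,j)=d(i,j)$, a contradiction.

Hence some assignment satisfies both $P_i(c)$ and $N_j(d)$, and no function fulfills both instance sets. Each labeling therefore requires its own function. ∎

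**Lemma 2:**

For every consistent $(m,n)$-set and every integer $D\ge1$, there are sets $A_i\subseteq P_i$ and $B_j\subseteq\{\ell:\ell'\in N_j\}$ such that each pair $(i,j)$ is discriminated by a literal of $A_i\cup B_j$, and

$$\sum_i|A_i|+\sum_j|B_j|\le \frac{m^2}{D}+R(m,4D^2n).$$

Proof:

Start with empty sets, and call $(i,j)$ *served* if a literal of $A_i\cup B_j$ discriminates it. If some literal discriminates at least $D$ unserved pairs with the same first index $i$, add it to $A_i$. If some literal discriminates at least $D$ unserved pairs with the same second index $j$, add it to $B_j$. Repeat until neither step applies. Each step serves at least $D$ new pairs, so there are at most $m^2/D$ steps.

Let $G$ be the bipartite graph of the pairs still unserved. For a literal $\ell$, let $G_\ell$ be the subgraph of $G$ induced by $\{i:\ell\in P_i\}$ on one side and $\{j:\ell'\in N_j\}$ on the other. Its edges are exactly the unserved pairs that $\ell$ discriminates. Hence all its degrees are less than $D$. By consistency, the $2n$ graphs $G_\ell$ cover $G$.

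We now apply the usual greedy coloring (as in [1, Lemma 2.5]). Say that two edges of $G_\ell$ *clash* if they share an endpoint or are joined by an edge of $G_\ell$. An edge clashes with at most $2(D-1)^2$ others. So the edges can be colored with $2D^2$ colors in such a way that clashing edges get different colors. Each color class is an induced matching of $G_\ell$. It is also an induced matching of $G$, because $G_\ell$ is an induced subgraph.

Thus $G$ is covered by at most $4D^2n$ induced matchings, which can be made disjoint by passing to subsets. It follows that $G$ has at most $R(m,4D^2n)$ edges. For each edge $(i,j)$ of $G$, add one discriminating literal to $A_i$. Every pair is now served. ∎

**Lemma 3:**

Let $A_i$ and $B_j$ be as in Lemma 2. Let $U$ be the set of pairs $(i,j)$ that no literal of $A_i$ discriminates. Then the instance set is fulfilled by the network

$$F=\bigvee_{i\in[m]}\left[\Big(\bigwedge A_i\Big)\wedge\bigwedge_{j:\,(i,j)\in U}\Big(\bigvee B_j\Big)\right].$$

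Proof:

Present $P_i$. Every literal of $A_i$ is 1. If $(i,j)\in U$, then a literal of $B_j$ discriminates $(i,j)$. This literal lies in $P_i$, so $\bigvee B_j=1$. Hence the $i$th bracket is 1, and $F$ outputs 1.

Present $N_j$, and consider any $i$. If $(i,j)\notin U$, then some literal of $A_i$ is 0. If $(i,j)\in U$, then the $i$th bracket contains $\bigvee B_j$, all of whose literals are 0. Hence every bracket is 0, and $F$ outputs 0. ∎

**Theorem 1:**

(a) If $n\ge2m$, then $H(m,n)\ge m^2$.

(b) If $r\ge2m$ is an integer and $n\ge4r$, then $H(m,n)\ge R(m,r)\log(n/r)$.

(c) If $n\ge m$ and $D\ge1$ is an integer, then

$$H(m,n)\le m^2+\Big(\frac{m^2}{D}+R(m,4D^2n)\Big)\log\frac{4eDn}{m}.$$

Proof:

Part (a) is Lemma 1 with $s=r=0$. For (b), apply Lemma 1 with $s=m$ and $k=\lfloor(n-2m)/r\rfloor$. Then $k\ge(n-2r)/r\ge n/(2r)$, so $2k\ge n/r$.

For (c), let $t=m^2/D+R(m,4D^2n)$, so that $m^2/D\le t\le2m^2\le4mn$. The network $F$ is determined by $U$ and the sets $A_i$ and $B_j$. There are at most $2^{m^2}$ choices for $U$. The sets $A_i$ and $B_j$ together select at most $t$ of the $4mn$ combinations of an instance and a literal. By (1), they can be chosen in at most $(4emn/t)^t\le(4eDn/m)^t$ ways. ∎

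**Theorem 2:**

Let $n\ge2m$.

(a) If $\lambda=o(L)$, then $H(m,n)=(1+o(1))m^2$. In particular, this holds if $n=O(m)$.

(b) If $\lambda\ge L+2$, then $H(m,n)\ge(\lambda/L-1)m^2$. In particular, $H(m,n)/m^2\to\infty$ if $\lambda/L\to\infty$.

Proof:

For (a), the lower bound is Theorem 1(a). For the upper bound, take $D=L$. Since $L\to\infty$ and $\lambda=o(L)$, for large $m$ we have

$$4D^2n=2^{\lambda+2\log L+2}\,m\le2^{L-1}m.$$

By the minimality of $L$, $R(m,4D^2n)<m^2/(L-1)$. Hence

$$\frac{m^2}{D}+R(m,4D^2n)\le\frac{2m^2}{L-1}. \tag{4}$$

Also, $\log(4eDn/m)=\lambda+\log L+O(1)=o(L)$. Theorem 1(c) now gives $H(m,n)\le m^2+o(m^2)$.

For (b), apply Theorem 1(b) with $r=2^Lm$. Then $R(m,r)\ge m^2/L$ and $\log(n/r)=\lambda-L$. ∎

**Theorem 3:**

(a) If $3\log m\le n\le2m$ and $m$ is large, then $mn/8\le H(m,n)\le mn\log3$.

(b) If $n\ge m^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $H(m,n)=(1+o(1))m^2\log(n/m)$.

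Proof:

The upper bound in (a) is obtained by storing the positive instances. For the lower bound, let $w=\lfloor(n-\lceil\log m\rceil)/2\rfloor$. Then $n/4\le w\le m$ for large $m$.

Take $\lfloor m/w\rfloor$ copies of the construction of Lemma 1, with $w$ in place of $m$ and $s=r=0$. The copies use the same $2w$ variables, and their labelings are chosen independently. Give each copy its own assignment to $\lceil\log m\rceil$ further variables, and append this assignment to all its instances. Discordant instances from different copies are discriminated by the further variables, so the union is consistent. Repeat instances as needed to obtain an $(m,n)$-set.

Two different choices of labelings differ in some copy. By the proof of Lemma 1, applied within that copy, no function fulfills both. Hence $H(m,n)\ge\lfloor m/w\rfloor w^2\ge mw/2\ge mn/8$.

In (b), $\lambda\ge\varepsilon\log m\to\infty$, so the upper bound follows from (2). For the lower bound, fix $0<\delta<\varepsilon$ and let $r=\lceil m^{1+\delta}\rceil$. Theorem 1(b) and (3) give

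$$H(m,n)\ge(1-o(1))m^2(\lambda-\delta\log m-1)\ge(1-\delta/\varepsilon-o(1))m^2\lambda.$$

Since $\delta$ is arbitrary, the result follows. ∎

Remark:

The error term in Theorem 2(a) cannot be reduced by a power of $m$. Fix $0<\delta<1$, and apply Lemma 1 with $s=\lfloor m^{1-\delta}\rfloor$, $r=\lfloor m/2\rfloor$ and $k=2$. For large $m$ we have $r\ge s^{1+\delta}$, so $R(s,r)\ge3s^2/4$ by (3). Hence $H(m,3m)\ge m^2+s^2/2$. It follows that $H(m,3m)-m^2$ is both $o(m^2)$ and at least $m^{2-o(1)}$.

We now turn from bits to nodes. Lemma 4 is a form of Shannon's counting argument, and Lemma 5 is a sparse form of Lupanov's table method [9]. Their proofs are included for completeness. Theorem 4 applies them to the bounds and networks above.

**Lemma 4:**

With $S=S(m,n)$, we have $H(m,n)\le(S+1)(6+\log(S+n))$.

Proof:

Consider a network with $u\ge1$ nodes, all of which feed the top node. Traverse it depth first from the top, numbering the nodes as they are reached. For each node, record its function (at most 16 choices), and record which of its two wires lead to a node not reached before (4 choices). Exactly $u-1$ wires do so. For each of the other $u+1$ wires, record the node or variable to which it leads.

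These records determine the network, so there are at most $64^u(u+n)^{u+1}$ such networks. Summing over $u\le S$ and adding the $2n$ literals gives at most $(64(S+n))^{S+1}$ functions. Every consistent $(m,n)$-set is fulfilled by one of them. ∎

**Lemma 5:**

Suppose that $m\ge2$ subsets of a set of $q$ signals have total size at most $t$, where $t>0$. Let $g=\lceil qm/t\rceil$. Then their $m$ ANDs (or their $m$ ORs) can be computed with at most $2m+6t\log(eg)/\log m$ nodes.

Proof:

Let $w=\lfloor\log m/\log(eg)\rfloor$. If $w=0$, then $\log(eg)>\log m$, and the direct computation with at most $t$ nodes suffices.

Otherwise, split the signals into at most $q/(wg)+1\le t/(wm)+1$ groups, each of size at most $wg$. In each group, compute the AND of every subset of size at most $w$, using one node to extend a smaller subset. By (1), this takes at most $(eg)^w\le m$ nodes per group, hence at most $t/w+m$ nodes in all.

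A given subset of size $z$ is a union of at most $z/w+t/(wm)+1$ tabulated subsets. Joining these for all $m$ given subsets takes at most $2t/w+m$ further nodes. The result follows from $w\ge\log m/(2\log(eg))$. ∎

**Theorem 4:**

(a) If $3\log m\le n\le2m$, then $S(m,n)=\Theta(mn/\log m)$.

(b) If $n\ge2m$ and $\lambda=o(L)$, then $S(m,n)=(1+o(1))m^2/(2\log m)$. In particular, this holds if $2m\le n=O(m)$.

(c) If $2m\le n\le m^{1+o(1)}$, then $S(m,n)=o(m^2)$.

(d) If $n\ge m^{1+\varepsilon}$ for a fixed $0<\varepsilon\le1$, then $(\varepsilon/2-o(1))m^2\le S(m,n)<m^2$.

Proof:

By (2) and Lemma 4,

$$S(m,n)+1\ge\frac{H(m,n)}{6+\log(m^2+n)}. \tag{5}$$

In (a) and (b), $n\le m^2$ for large $m$, so the denominator is $(2+o(1))\log m$. The lower bounds then follow from Theorems 3(a) and 1(a).

In (d), the ratio $\lambda/(6+\log(m^2+n))$ is at least $\varepsilon/2-o(1)$ when $n\le m^2$. It is at least $1/2-o(1)$ when $n\ge m^2$. So the lower bound follows from (5) and Theorem 3(b). The upper bound is (2).

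For the upper bounds in (a) and (c), apply Lemma 5 to the sets $T_i$ of the trimmed network, with $q=2n$, and use fewer than $m$ nodes for the final OR. Taking $t=mn$ gives $O(mn/\log m)$ nodes in (a). Taking $t=m^2$ gives $O(m^2\lambda/\log m)=o(m^2)$ nodes in (c).

For the upper bound in (b), build the network $F$ of Lemma 3 with $D=L$. By (4), Lemma 5 applies to the sets $A_i$, and also to the sets $B_j$, with $q=2n$ and $t=2m^2/(L-1)$. So all the signals $\bigwedge A_i$ and $\bigvee B_j$ are obtained with

$$O\Big(m+\frac{m^2(\lambda+\log L)}{L\log m}\Big)=o\Big(\frac{m^2}{\log m}\Big)$$

nodes. By Fact C, applied to the matrix of $U$, the $m$ signals $\bigwedge_{j:(i,j)\in U}\bigvee B_j$ take at most $(1+o(1))m^2/(2\log m)$ further nodes. Fewer than $2m$ nodes complete $F$. Since minimum and maximum are associative, commutative and idempotent, this sharing of nodes preserves the three-valued output of $F$. ∎

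## 4. Discussion

**Complexity**

Suppose that AA1 is run on a consistent $(m,n)$-set without minimization. Each node it selects, and each input it chooses, discriminates the new instance from at least one further discordant instance. One instance therefore adds $O(m)$ nodes, and the final network has $O(m^2)$ nodes.

Heuristics for node selection and node addition are suggested in [3]. Theorem 4(d) shows that once $n\ge m^{1+\varepsilon}$, no heuristic can improve the order of the worst case. This remains so for a learner that sees all the instances in advance. It also remains so if the nodes compute arbitrary two-input functions and only the Boolean function has to be correct, since Lemma 4 counts all such networks. For $2m\le n=O(m)$, on the other hand, the optimum is smaller than AA1's bound by a factor of order $\log m$.

**Inconsistency**

The quantity $H$ also measures the cost of certifying that there is no inconsistency. Suppose that one party holds the positive instances and another holds the negative ones. A fulfilling function is a certificate that each party can check alone. Conversely, given any sound certificate, the OR of all positive instances in all the lists for which the first party accepts it fulfills every set on which it is accepted. Hence $H(m,n)$ is, up to rounding, the nondeterministic communication complexity of consistency, and Theorems 2 and 3 apply to that problem as stated.

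**Generalization**

Consider the construction of Lemma 1 with $s=r=0$. Let $x_{ij}$ be the assignment in which $X_i$ is the only true $X$-variable and $Y_j$ is the only false $Y$-variable. It satisfies $P_i(c)$ if $c(i,j)=X_i$, and it satisfies $N_j(c)$ if $c(i,j)=Y_j$. Thus, for $n\ge2m$, any class of functions that can fulfill all consistent $(m,n)$-sets shatters $m^2$ points.

The Vapnik–Chervonenkis dimension of a finite class is at most the logarithm of its size. So for $2m\le n=O(m)$, the least possible dimension of such a class is $(1+o(1))m^2$. For $2m$ examples, a class of dimension $2m+O(\log m)$ suffices in the same range. The capacity that a learner must have is thus quadratic in the number of rules, but only linear in the number of examples.

**Extensions**

Several questions remain. We have shown only that $L(m)$ tends to infinity and is $o(\log m)$. Theorem 2 makes its order of growth equivalent to the location of the memory threshold. Between that threshold and $n=m^{1+\varepsilon}$, the bounds given here are not shown to match. The constants in Theorems 3(a), 4(a) and 4(d) are not determined either. Finally, the construction of Lemma 2 inspects the whole instance set. Our upper bounds therefore concern what is kept after learning, and do not bound the working memory of an incremental learner.

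## 5. Summary

This paper studies the worst-case number of bits and nodes needed to fulfill a consistent set of $m$ positive and $m$ negative general rules on $n$ variables. Both quantities are determined up to constant factors for $3\log m\le n\le2m$. For $2m\le n=O(m)$, both are determined asymptotically, and the memory is one bit per discordant pair. A threshold for this behavior is expressed in terms of induced matchings. For $n\ge m^{1+\varepsilon}$, storing the trimmed positive rules is shown to be asymptotically optimal, and AA1's quadratic size bound is shown to be optimal up to a factor that depends only on $\varepsilon$.

## References

[1] Alon, N., Moitra, A., and Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society* 15 (2013), 1575–1596. Numbering follows arXiv:1111.0253.

[2] Boros, E., Ibaraki, T., and Makino, K. Logical analysis of binary data with missing bits. *Artificial Intelligence* 107 (1999), 219–263.

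[3] Giraud-Carrier, C., and Martinez, T. Analysis of the convergence and generalization of AA1. Department of Computer Science, Brigham Young University, May 1993.

[4] Goel, A., Kapralov, M., and Khanna, S. On the communication and streaming complexity of maximum bipartite matching. *Proceedings of SODA*, 2012.

[5] Ikenmeyer, C., Komarath, B., and Saurabh, N. Karchmer–Wigderson games for hazard-free computation. ECCC Report TR21-100, 2021.

[6] Jukna, S., and Sergeev, I. Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science* 9 (2013), 1–123.

[7] Kosowski, A., Uznański, P., and Viennot, L. Hardness of exact distance queries in sparse graphs through hub labeling. arXiv:1902.07055, 2019.

[8] Krichevsky, R. E. Occam's razor, partially specified Boolean functions, string matching, and independent sets. *Information and Computation* 108 (1994), 158–174.

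[9] Lupanov, O. B. On rectifier and switching-and-rectifier schemes. *Doklady Akademii Nauk SSSR* 111 (1956), 1171–1174.

[10] Mikulincer, D., and Reichman, D. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.

[11] Nechiporuk, E. I. Rectifier networks. *Soviet Physics Doklady* 8 (1963), 5–7.

[12] Pippenger, N. Information theory and the complexity of Boolean functions. *Mathematical Systems Theory* 10 (1977), 129–167.

[13] Ruzsa, I. Z., and Szemerédi, E. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, Vol. II, North-Holland, 1978, 939–945.

**Table 1 - Worst-Case Cost of $m$ Positive and $m$ Negative Rules**

| Number of variables | Bits, $H(m,n)$ | Nodes, $S(m,n)$ |
|---|---|---|
| $3\log m\le n\le2m$ | $\Theta(mn)$ | $\Theta(mn/\log m)$ |
| $2m\le n\le2^{o(L)}m$ | $(1+o(1))m^2$ | $(1+o(1))m^2/(2\log m)$ |
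| $2^{\omega(L)}m\le n\le m^{1+o(1)}$ | $\omega(m^2)$ | $o(m^2)$ |
| $n\ge m^{1+\varepsilon}$, $\varepsilon>0$ fixed | $(1+o(1))m^2\log(n/m)$ | $\Theta(m^2)$ |
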